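# Midcost Democracy with Unequal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a range of dangerous voting costs survive when citizens differ in their costs? Gersbach, Schichl and Tejada (2025) classify the equilibria of a large Poisson election with partisan voters, two alternatives and a common cost. We allow any cost distribution that is shared by both sides and has positive mass at zero. For every expected population size $N$, the equilibria are totally ordered by turnout, and the minority's largest equilibrium winning probability is the value of an explicit program in two variables. When partisans are numerous, we bound this probability from both sides, uniformly over cost distributions. With uniformly distributed costs, the danger vanishes once their relative spread is of larger order than $N^{-1/2}$. This order is sharp if the minority outnumbers the majority's partisans. With three or more alternatives and citizens who value only their favorite, the danger can survive a fixed spread. Under a polygon inequality on cost quantiles, small costs of order $N^{-1/2}$ support equilibria in which the least popular contender wins with probability close to one.

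## 1 Introduction

Electoral institutions affect how costly it is to vote, and thereby who votes. Gersbach, Schichl and Tejada (2025), henceforth GST, ask which cost level protects the majority. In their model, partisans always vote and all other citizens face the same cost. Their main result (Theorem 4) lists the equilibria at each cost, provided that the electorate is large enough and the majority's partisans do not outnumber the minority. An interval of intermediate costs admits a coin toss. Outside it, the majority has more expected votes in every equilibrium.

This leaves three questions open. A lead in expected votes may be small, so how likely is the majority to lose? GST expect their insights to extend to heterogeneous costs, but do they? And what happens with more than two alternatives?

We obtain the following answers. First, for two alternatives, every population size and every shared cost distribution with partisans, we order all equilibria and give an exact formula for the worst one (Theorem 1). With a common cost, we classify the equilibria without the restrictions of GST and determine the shape of the minority's winning probability at all cost levels (Theorem 2).

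Second, when partisans are numerous, we identify the feature of the cost distribution that endangers the majority. Enough citizens must have *reciprocal* costs in a suitably located window of bounded length (Theorem 3). For uniformly distributed costs we compute the limiting probability of a minority victory. The coin toss turns out to be fragile, since a relative spread of larger order than $N^{-1/2}$ makes every cost level safe. With a common cost, however, the danger extends below the coin-toss interval. When that interval is nondegenerate, a cost equal to half its lower endpoint still lets the minority win with limiting probability of about 12%.

Third, we study plurality elections with three or more alternatives, in which citizens value only their favorite and non-partisan costs range over an interval bounded away from zero. A polygon inequality on cost quantiles yields equilibria that reverse the popularity ranking of the contenders. For atomless costs and generic shares, this inequality is also necessary for the most popular alternative to be endangered at costs of order $N^{-1/2}$ or higher. With three alternatives, there is then a sharp cost threshold (Theorem 4).

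The pivotal voter model is due to Palfrey and Rosenthal (1983) and Ledyard (1984), and the Poisson framework and its pivot asymptotics to Myerson (1998, 2000). Palfrey and Rosenthal (1985) showed that private information about costs destroys high-turnout equilibria. For a fixed continuous cost distribution, Taylor and Yildirim (2010) and Herrera et al. (2014) show that the minority votes at a higher rate without overtaking the majority. Our Proposition 1 is a finite-population form of this partial underdog effect. Theorem 3 also covers distributions that have atoms or vary with $N$, and so describes the transition between that literature and GST. Meir and Ghalme (2025) obtain nearly tied elections from heuristic pivot beliefs shared by both sides. Here beliefs are correct, and the gap between the two sides' pivot probabilities drives the result.

With several candidates, Arzumanyan and Polborn (2017) find that all relevant candidates have equal chances, and Xefteris (2019) shows that strategic voting can arise in a more general model. The idea that vanishing differences in vote shares can sustain unequal pivot probabilities appears in Myerson and Weber (1993).

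Section 2 presents the model and Section 3 the tools. Section 4 treats two alternatives, Section 5 treats more, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Model

### 2.1 The Set-up

The number of citizens is Poisson with mean $N>0$. Each prefers $A$ with probability $p_A\in(\frac12,1)$ and $B$ with probability $p_B=1-p_A$. She receives one if her favorite wins and zero otherwise. A fair coin breaks ties.

Voting costs are private and drawn independently, also of preferences, from a distribution function $F$ on $[0,\infty)$. We assume only that $p:=F(0)\in(0,1)$. Citizens with zero cost are the *partisans*. The model of GST is the *common cost* case $F=p+(1-p)\mathbf 1_{[c,\infty)}$. We write
$$N_A=Np_A,\quad N_B=Np_B,\quad x_A=pN_A,\quad x_B=pN_B,\quad F[t]=[F(t-),F(t)].$$

### 2.2 Equilibrium Conditions

Under type-symmetric strategies, the vote totals $X$ and $Y$ of $A$ and $B$ are independent Poisson variables, with means $a$ and $b$. Put
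$$\pi_k=\mathbb P(X-Y=k),\qquad q_k=\tfrac12(\pi_k+\pi_{k-1}).$$
The gross gain from voting is $q_0$ for an $A$-supporter and $q_1$ for a $B$-supporter. In the notation of GST, $q_1(a,b)=h(a,b)$ and $q_0(a,b)=h(b,a)$.

A citizen votes if her cost is below her gain, abstains if it is above, and may mix at equality. We therefore identify an *equilibrium* with a pair $a,b>0$ such that
$$a/N_A\in F[q_0(a,b)],\qquad b/N_B\in F[q_1(a,b)].\tag{1}$$

### 2.3 The Winning Probability

The minority wins with probability
$$L(a,b)=\mathbb P(X<Y)+\tfrac12\mathbb P(X=Y)=\sum_{k\le0}q_k.$$
Let $\Lambda$ be the supremum of $L$ over all equilibria. GST call $A$ the winner whenever $a>b$. We instead evaluate $L$, under the same Poisson law that the voters use.

## 3 Mathematical Tools

Let $I_k$ be the modified Bessel function of the first kind, with $I_{-k}=I_k$. Summing the Poisson probabilities gives
$$\pi_k=e^{-a-b}(a/b)^{k/2}I_k(2\sqrt{ab}).\tag{2}$$
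We use two classical facts. First, $I_k(y)^2>I_{k-1}(y)I_{k+1}(y)$ for all integers $k$ and all $y>0$ (Thiruvenkatachar and Nanjundiah, 1951). In particular, $I_0>I_1$. Second, $I_k(y)\sim e^y/\sqrt{2\pi y}$ as $y\to\infty$ (Watson, 1922).

**Lemma 1.** *Let $a,b>0$.*

1. *$\partial_aq_k=q_{k-1}-q_k$, $\ \partial_bq_k=q_{k+1}-q_k$, $\ \partial_aL=-q_0$ and $\partial_bL=q_1$.*
2. *$q_k^2>q_{k-1}q_{k+1}$, and $q_1-q_0=\frac{a-b}{a+b}\cdot\frac{\pi_1+\pi_{-1}}2$.*
3. *On $\{a\ge b\}$, $q_0$ is strictly decreasing in $a$ and nondecreasing in $b$. There, $q_1/q_0\le\sqrt{a/b}$ and $L\le e^{-(\sqrt a-\sqrt b)^2}$.*
4. *As $b$ increases along a level curve of $L$, $a$ strictly increases, while $q_0$ and $q_1$ strictly decrease. Each level curve extends to all larger $b$. The curve $L=\frac12$ is the diagonal.*

*Proof.* Part 1 follows by differentiating the Poisson probabilities.

By (2), the ratio $\pi_{k+1}/\pi_k$ strictly decreases in $k$. The ratio $q_{k+1}/q_k$ lies strictly between $\pi_{k+1}/\pi_k$ and $\pi_k/\pi_{k-1}$, so it also strictly decreases. Together with $\pi_1/\pi_{-1}=a/b$, this proves part 2.

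If $a\ge b$, part 2 gives $q_1\ge q_0>q_{-1}$, and hence the monotonicity in part 3. With $v=\sqrt{a/b}$, the difference $vq_0-q_1$ is a positive multiple of $(v-1)(I_0-I_1)\ge0$. Also, $L\le\mathbb E v^{Y-X}=e^{-(\sqrt a-\sqrt b)^2}$.

On a level curve, $da/db=q_1/q_0$. Therefore
$$\frac{dq_0}{db}=\frac{q_{-1}q_1-q_0^2}{q_0}<0,\qquad \frac{dq_1}{db}=\frac{q_0q_2-q_1^2}{q_0}<0.$$
The curve extends because $L$ increases in $b$ and tends to zero as $a\to\infty$. Symmetry gives $L(a,a)=\frac12$. ∎

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The function $\psi(z)=z/\phi(z)$ is strictly increasing on $[0,\infty)$.

**Lemma 2.** *Suppose that $\sigma=\sqrt{a+b}\to\infty$ and $(a-b)/\sigma\to z\in[0,\infty]$. Then $L\to\Phi(-z)$. If $z<\infty$, then also*
$$\sigma q_0\to\phi(z),\qquad \frac1{q_0}-\frac1{q_1}\to\psi(z).$$

*Proof.* The first claim is the central limit theorem. For finite $z$, we have $a/b\to1$, $2\sqrt{ab}\sim\sigma^2$ and $(\sqrt a-\sqrt b)^2\to z^2/2$. By (2), $\sigma\pi_k\to\phi(z)$ for each fixed $k$. Lemma 1(2) then gives $\sigma^2(q_1-q_0)\to z\phi(z)$. Divide this by $\sigma^2q_0q_1\to\phi(z)^2$. ∎

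## 4 Equilibrium Analysis

### 4.1 The Order of Equilibria

Our first result needs neither a large population nor any regularity of $F$.

**Theorem 1.** *Let $N$, $p_A$ and $F$ be as in Section 2.*

1. *An equilibrium exists, and every equilibrium has $a\ge b$.*
2. *Any two distinct equilibria can be labeled so that $a\le a'$, $b<b'$ and $L(a,b)<L(a',b')$.*
3. *The value $\Lambda$ is attained, and*
$$\Lambda=\max\bigl\{L(a,b):\ a,b>0,\ \ a\ge N_AF(q_0-),\ \ b\le N_BF(q_1)\bigr\}.\tag{3}$$

Across equilibria, higher turnout thus always favors the minority. Part 3 also removes the need to solve (1). Any pair at which $A$-supporters vote weakly too much and $B$-supporters weakly too little gives a lower bound on $\Lambda$.

### 4.2 A Common Cost

Let $n^-=\min\{x_A,N_B\}$ and $n^+=\max\{x_A,N_B\}$. Define
$$c_0=h(x_A,x_B),\quad c_1=h(N_B,N_A),\quad c_2=h(N_B,n^+),\quad c_3=h(x_A,n^-),\quad c_4=\max_{x_B\le b\le n^-}h(x_A,b).$$

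**Theorem 2.** *For all $N>0$, $p\in(0,1)$ and $p_A\in(\frac12,1)$, we have $c_1<c_2\le c_3\le c_4$. With a common cost $c>0$, the equilibria are exactly the following.*

1. *All-swipe: $(N_A,N_B)$, if $c\le c_1$.*
2. *Partial saturation: the unique $(a,N_B)$ with $n^+<a<N_A$ and $h(N_B,a)=c$, if $c_1<c<c_2$.*
3. *If $c_2\le c\le c_3$: the unique coin toss $(n,n)$ with $h(n,n)=c$ when $x_A\le N_B$, and the corner $(x_A,N_B)$ when $x_A>N_B$.*
4. *Partial absenteeism: each $(x_A,b)$ with $x_B<b<n^-$ and $h(x_A,b)=c$.*
5. *No-queue: $(x_A,x_B)$, if $c\ge c_0$.*

*There are three equilibria if $c_0<c<c_4$, two if $c_0<c_4$ and $c\in\{c_0,c_4\}$, and one otherwise.*

*The probability $\Lambda$ is constant on $(0,c_1]$, strictly increasing on $[c_1,c_2]$, constant on $[c_2,c_3]$ and strictly decreasing on $[c_3,c_4]$. It equals $L(x_A,x_B)$ for $c>c_4$.*

The named families and their indifference conditions are due to GST, as is the unimodality of $h(x_A,\cdot)$. Theorem 2 removes the hypotheses of their Theorem 4, namely $x_A>\sqrt2$, $x_A\le N_B$ and large $N$. It adds the corner equilibrium, the total count and the behavior of $\Lambda$.

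We can also solve the design problem, unless exponentially small costs are feasible.

**Corollary 1.** *Fix $N$, $p$ and $p_A$. If all non-partisan costs are at least $\exp(-Np(\sqrt{p_A}-\sqrt{p_B})^2)$, then every equilibrium has $L\ge L(x_A,x_B)$. Hence a sufficiently high common cost minimizes $\Lambda$ among all such cost distributions.*

*Proof.* If $a=x_A$, use $b\ge x_B$. If $a>x_A$, some non-partisans vote, so $q_0$ is at least the stated bound. This bound is at least $L(x_A,x_B)$ by Lemma 1(3), and $L>q_0$. By Theorem 2, any $c>c_4$ attains $L(x_A,x_B)$. ∎

The optimum lets a representative sample decide, as does the Assessment Voting procedure of Gersbach et al. (2021).

### 4.3 Arbitrary Costs with Many Partisans

By Lemma 2, a lead of $z$ standard deviations separates the reciprocal costs of the two marginal voters by about $\psi(z)$. The citizens with costs between theirs must make up for the minority's smaller size. This motivates the following definition.

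**Definition 1.** Let $z\ge0$ and $\eta\in(-1,1)$. A *$(z,\eta)$-cluster* is a pair of costs $0<s\le t$ such that, with $n=\phi(z)^2/(2s^2)$,
$$\frac1s-\frac1t\le\psi(z),\qquad N_AF(s-)\le(1+\eta)n,\qquad N_BF(t)\ge(1-\eta)n.$$
Let $z_\eta$ be the infimum of all $z$ for which such a cluster exists, with $\inf\emptyset=\infty$.

A positive $\eta$ relaxes the two conditions on $F$, and a negative $\eta$ tightens them.

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $K(\eta)$ such that, for all $N$, $p_A$ and $F$ with $x_A\ge K(\eta)$,*
$$\Phi(-z_{-\eta})-\eta\ \le\ \Lambda\ \le\ \Phi(-z_\eta)+\eta.$$

The constant depends on $\eta$ alone, so the cost distribution and both shares may vary freely with $N$. For dispersed costs, there is also an explicit bound at every population size.

**Proposition 1.** *Suppose that, for some $\beta\ge0$, $F(t)\le(t/s)^\beta F(s)$ for all $0<s\le t$. Then*
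$$\Lambda\le\exp\Bigl(-\frac{x_B\log^2(p_A/p_B)}{(2+\beta)^2}\Bigr).$$

*Proof.* The hypothesis makes $F$ continuous on $(0,\infty)$. By (1) and Lemma 1(3), an equilibrium has $b/N_B\le(a/b)^{\beta/2}a/N_A$. Hence $\sqrt{a/b}\ge(p_A/p_B)^{1/(2+\beta)}$. Now use $L\le\exp(-b(\sqrt{a/b}-1)^2)$, $b\ge x_B$ and $e^y-1\ge y$. ∎

Multiplying all costs by a constant leaves $\beta$ unchanged. Moreover, a finite $\beta$ exists whenever non-partisan costs have a bounded density on a bounded interval. For any fixed shape of this kind, $\Lambda$ is exponentially small in $N$ at all cost levels at once. In this sense, the midcost range of GST does not extend to heterogeneous costs.

### 4.4 The Critical Spread of Costs

For uniformly distributed costs, Theorem 3 describes how the midcost range disappears.

**Corollary 2.** *Fix $p$ and $p_A$. Let non-partisan costs be uniform on $[c_N,(1+\delta_N)c_N]$, where $c_N>0$ and $\delta_N=0$ means a common cost.*

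1. *If $\sqrt N\delta_N\to\infty$, then $\Lambda\to0$ for every sequence $c_N$.*
2. *Suppose that $pp_A<p_B$, $\sqrt N\delta_N\to d<\infty$ and $\sqrt Nc_N\to\tau\in(0,\infty)$. Put*
$$\gamma=\frac{1/p_B-1/p_A}{1-p},\qquad \bar\tau(x)=\frac{e^{-\gamma^2d^2x^3}}{\sqrt{4\pi x}},\qquad x^*=\min\{p_B,\bar\tau^{-1}(\tau)\}.$$
*If $\tau>\bar\tau(pp_A)$, then $\Lambda\to0$. If $\tau<\bar\tau(pp_A)$, then*
$$\Lambda\to\Phi\Bigl(-\sqrt{-\log(4\pi\tau^2x^*)}\Bigr)>0.$$

For $d=0$, the limit is $\frac12$ when $\tau$ lies between $\tau_-=(4\pi p_B)^{-1/2}$ and $(4\pi pp_A)^{-1/2}$. This is the interval of GST. For $\tau<\tau_-$, the limit is
$$\Phi\bigl(-\sqrt{2\log(\tau_-/\tau)}\bigr),$$
which is about $0.12$ at $\tau=\tau_-/2$. Thus no reduction of the cost by a fixed factor makes the risk vanish.

## 5 More Than Two Alternatives

Now let $m\ge3$ alternatives have fixed shares $p_1>\dots>p_m>0$. The winner is chosen by plurality, with uniform tie-breaking. A citizen receives one if her favorite wins and zero otherwise, so she either votes for it or abstains. The partisan share $p$ is fixed, and we make the generic assumption that $pp_1\ne p_j$ for all $j$.

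A non-partisan's cost is $c\xi$. The designer chooses $c$. The variable $\xi$ has a fixed law whose support is an interval $[\ell,u]$, with $0<\ell\le u<\infty$. This includes a common cost. Put $H(r)=p+(1-p)\mathbb P(\xi\le r)$ for $r\in\mathbb R$.

Let $\lambda$ be the vector of expected vote totals, and let $R_i(\lambda)$ be the gain from one additional vote for $i$. An equilibrium satisfies
$$\frac{\lambda_i}{Np_i}\in H[R_i(\lambda)/c]\quad\text{for all }i.\tag{4}$$

**Definition 2.** A *balanced race* consists of a set $S$ of at least three alternatives, a level $x$, and cutoffs $r_i>0$ for $i\in S$, such that
$$x/p_i\in H[r_i]\ \ (i\in S),\qquad x>pp_j\ \ (j\notin S),\qquad 2\max_{i\in S}r_i<\sum_{i\in S}r_i.$$

In words, the cost quantiles that equalize the contenders' votes must be the side lengths of a polygon.

**Theorem 4.** *Under the assumptions of this section, the following hold as $N\to\infty$.*

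1. *Suppose that a balanced race with set $S$ exists. There are $\tau_0,C>0$ such that, whenever $\sqrt Nc_N\to\tau\in(0,\tau_0)$, equilibria with the following property exist for all large $N$. Every limit point $(W_i)$ of their winning probabilities vanishes outside $S$, is nondecreasing in $i\in S$, and satisfies*
$$W_1\le\tfrac13,\qquad W_{\max S}\ge1-C\tau.$$
*If $\xi$ is atomless, then $W_i$ is strictly increasing in $i\in S$.*
2. *Suppose that $\xi$ is atomless and no balanced race exists. If $\liminf\sqrt Nc_N>0$, then alternative 1 wins with probability tending to one along every sequence of equilibria.*
3. *Suppose that $m=3$, $\xi$ is atomless and a balanced race exists. Then $\tau_0$ in part 1 can be chosen so that the conclusion of part 2 holds whenever $\liminf\sqrt Nc_N>\tau_0$.*

For example, suppose that $pp_1<p_m$ and $u<(m-1)\ell$. Any $x\in(pp_1,p_m)$ gives cutoffs in $[\ell,u]$, so all $m$ alternatives form a balanced race. For small $\tau$, the least popular alternative then wins with probability close to one in some equilibrium.

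The contrast with Section 4 has a simple source. In a close race between two alternatives, both sides have nearly the same gain from voting. With dispersed costs they vote at nearly the same rate, so the race cannot be close. With three contenders, a small lead raises the leader's gain by a constant factor relative to the others. The resulting higher turnout rate can sustain the lead of a less popular alternative.

## 6 Conclusion

With two alternatives, the danger of intermediate costs depends on how closely the citizens' costs agree. For uniform costs, the critical relative spread is of order $N^{-1/2}$. With more alternatives, the danger can withstand a fixed spread and can be worse than a coin toss.

Our results concern the set of equilibria and do not select among them. We have not proved a sharp cost threshold for $m\ge4$. Theorem 4 also leaves open costs of order $o(N^{-1/2})$ and citizens who care about their second choice.

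## 7 Appendix

### 7.1 Proofs for Two Alternatives

**Proof of Theorem 1.** Let $\mathcal K$ be the feasible set in (3). It contains every equilibrium, as well as $(N_A,x_B)$. If a point of $\mathcal K$ had $a<b$, then $q_1<q_0$, and
$$b/N_B\le F(q_1)\le F(q_0-)\le a/N_A.$$
This would give $b<a$. Hence $a\ge b$ on $\mathcal K$.

*The maximum in (3) exists.* The function $F$ is upper semicontinuous, and $t\mapsto F(t-)$ is lower semicontinuous. So $\mathcal K$ is closed in $(0,\infty)^2$. Its points satisfy $a\ge x_A$ and $b\le N_B$. By Lemma 1(4), a point with $b<x_B$ can be moved along its level curve to $b=x_B$ without leaving $\mathcal K$. Finally, $L(a,b)\le L(a,N_B)\to0$ as $a\to\infty$. The maximization therefore reduces to a compact set.

*Every maximizer is an equilibrium.* The strict inequalities
$$a>N_AF(q_0),\qquad b<N_BF(q_1-)\tag{5}$$
together define an open subset of $\mathcal K$. It contains no maximizer, since $\partial_bL>0$. A maximizer $(a,b)$ that violates (1) satisfies one of the inequalities in (5).

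If it satisfies the second, move slightly up its level curve to $(a',b')$. The second inequality persists by left-continuity, and $a'>a\ge N_AF(q_0-)\ge N_AF(q_0')$.

If it satisfies the first, move slightly down. The first inequality persists by right-continuity, and $b'<b\le N_BF(q_1)\le N_BF(q_1'-)$.

In either case $(a',b')$ is a maximizer that satisfies both inequalities, a contradiction. This proves parts 1 and 3.

*The order.* Take distinct equilibria with $b\le b'$. If $a'<a$, Lemma 1(3) gives $q_0(a',b')>q_0(a,b')\ge q_0(a,b)$. Then (1) gives $a'\ge a$, a contradiction. So $a\le a'$. If $b=b'$, exchanging the two equilibria would give $a=a'$. So $b<b'$.

If $a=a'$, then $L(a',b')>L(a,b)$ directly. If $a<a'$, then (1) forces $q_0(a',b')\ge q_0(a,b)$. Let $(\tilde a,b')$ lie on the level curve through $(a,b)$. By Lemma 1(4), $\tilde a\ge b'$ and
$$q_0(\tilde a,b')<q_0(a,b)\le q_0(a',b').$$
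Lemma 1(3) gives $a'<\tilde a$. Hence $L(a',b')>L(\tilde a,b')=L(a,b)$. ∎

**Proof of Theorem 2.** Every equilibrium lies in $[x_A,N_A]\times[x_B,N_B]$ and has $a\ge b$.

If $a=b$, then $x_A\le a\le N_B$. Since $a<N_A$, we have $q_0\le c$. Since $b>x_B$, we have $q_1\ge c$. So $h(a,a)=c$, and this equation is also sufficient on that segment of the diagonal.

If $a>b$, then $q_1>q_0$. Either $q_0<c$, which forces $a=x_A$, or $q_1>c$, which forces $b=N_B$. On these two edges, (1) reads as follows:

- $c\le q_0$ at $(N_A,N_B)$;
- $c=q_0$ at $(a,N_B)$ for $n^+<a<N_A$;
- $q_0\le c\le q_1$ at $(x_A,N_B)$, when $x_A>N_B$;
- $c=q_1$ at $(x_A,b)$ for $x_B<b<n^-$;
- $c\ge q_1$ at $(x_A,x_B)$.

By Lemma 1, $h(N_B,a)$ strictly decreases for $a\ge N_B$, and $h(n,n)$ strictly decreases in $n$. This gives the list and the order of the thresholds.

Next, $2\partial_bh(a,b)=\pi_2-\pi_0$. The ratio $\pi_2/\pi_0$ is the mean of the decreasing sequence $a^2/((j+1)(j+2))$, $j\ge0$, under weights proportional to $(ab)^j/j!^2$. It therefore strictly decreases in $b$. So $h(x_A,\cdot)$ strictly increases up to its maximum on $[x_B,n^-]$ and strictly decreases afterwards. Either part may be empty.

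Now traverse the five items in order, lowering turnout. The pairs consisting of an equilibrium and its cost form a simple path. Along it, the cost rises strictly from $0$ to $c_4$, falls strictly to $c_0$ unless $c_0=c_4$, and then rises to infinity. This gives the count.

For $c\le c_4$, the equilibrium on the first rising part has the highest turnout, so it attains $\Lambda$ by Theorem 1. The behavior of $\Lambda$ follows from $\partial_aL<0<\partial_bL$ and $L(n,n)=\frac12$. ∎

**Proof of Theorem 3.** Fix $\eta$. For each bound, suppose that it fails along a sequence of games with $x_A\to\infty$. We pass to subsequences freely.

*Upper bound.* Take equilibria attaining $\Lambda$, and let $(a-b)/\sigma\to\zeta$. By Lemma 2, $\Lambda\to\Phi(-\zeta)$. Since $\Lambda>\eta$, the limit $\zeta$ is finite. Choose $z>\zeta$ with
$$\phi(\zeta)^2/\phi(z)^2<1+\eta,\qquad \Phi(-z)+\eta>\Phi(-\zeta).$$
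Set $s=q_0$, $t=q_1$ and $n=\phi(z)^2/(2s^2)$. By Lemma 2, $1/s-1/t\to\psi(\zeta)<\psi(z)$. Moreover, $a/n$ and $b/n$ both tend to $\phi(\zeta)^2/\phi(z)^2\in(1,1+\eta)$.

By (1), $(s,t)$ is eventually a $(z,\eta)$-cluster. Hence $z_\eta\le z$ and $\Lambda<\Phi(-z_\eta)+\eta$ eventually, a contradiction.

*Lower bound.* Failure implies $\Phi(-z_{-\eta})>\eta$, so we may assume that $z_{-\eta}\to\zeta<\infty$. Choose $(z',-\eta)$-clusters $(s,t)$ with $z'\to\zeta$, and put $n=\phi(z')^2/(2s^2)$. Since $n\ge N_AF(s-)\ge x_A$, we have $s\to0$. Fix $z>\zeta$ with
$$\phi(z)^2/\phi(\zeta)^2>1-\eta,\qquad \Phi(-z)>\Phi(-\zeta)-\eta.$$
Consider the curve $(a,b)=\frac12(\sigma^2+z\sigma,\ \sigma^2-z\sigma)$ for $\sigma\ge z+1$. On it, $q_0$ is continuous, positive and tends to zero. So we can eventually choose $\sigma$ with $q_0=s$, and these values of $\sigma$ tend to infinity.

By Lemma 2, $1/s-1/q_1\to\psi(z)>\psi(\zeta)$, so eventually $q_1>t$. Also, $a/n$ and $b/n$ tend to $\phi(z)^2/\phi(\zeta)^2\in(1-\eta,1)$. Eventually, therefore,
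$$a\ge(1-\eta)n\ge N_AF(q_0-),\qquad b\le(1+\eta)n\le N_BF(t)\le N_BF(q_1).$$
By (3), $\Lambda\ge L(a,b)\to\Phi(-z)>\Phi(-\zeta)-\eta$, a contradiction. ∎

**Proof of Corollary 2.** Part 1 is Proposition 1 with $\beta=(1+\delta_N)/(p\delta_N)$, which bounds $tF'(t)/F(t)$ and is $o(\sqrt N)$.

For part 2, let $Q_N(y)=c_N\bigl(1+\delta_N\frac{y-p}{1-p}\bigr)$ be the cost quantile at level $y\in[p,1]$. For $x\in[pp_A,p_B]$,
$$\frac1{Q_N(x/p_A)}-\frac1{Q_N(x/p_B)}\to\frac{\gamma xd}\tau.\tag{6}$$
If $z\ge0$ and $x=\phi(z)^2/(2\tau^2)$, then $z^2=-\log(4\pi\tau^2x)$ and $\psi(z)=z/(\tau\sqrt{2x})$. In that case
$$\psi(z)\ge\gamma xd/\tau\iff\tau\le\bar\tau(x),\tag{7}$$
and likewise with strict inequalities.

*Upper bound.* Apply Theorem 3 with $\eta_N\to0$ slowly enough. Suppose that $z_{\eta_N}\to z<\infty$ along a subsequence. Choose clusters whose first parameter tends to $z$, and pass to a further subsequence with $n/N\to x\in[pp_A,p_B]$. Since $x/p_A<1$ and $x/p_B>p$, the cluster conditions give
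$$s\le Q_N(x/p_A+o(1)),\qquad t\ge Q_N(x/p_B-o(1)).$$
Since $s\to0$ and $1/s-1/t$ is bounded, we have $s\sim t\sim c_N$. Thus $x=\phi(z)^2/(2\tau^2)$, and (6) and (7) give $\tau\le\bar\tau(x)$.

The function $\bar\tau$ is strictly decreasing, so this is impossible if $\tau>\bar\tau(pp_A)$. Otherwise it gives $x\le x^*$, and hence $z^2\ge-\log(4\pi\tau^2x^*)$.

*Lower bound.* Let $\tau<\bar\tau(pp_A)$ and $x\in(pp_A,x^*)$. Put $z=\sqrt{-\log(4\pi\tau^2x)}$, so that (7) holds strictly. For small $\eta>0$, take
$$s=Q_N((1-2\eta)x/p_A),\qquad t=Q_N((1+2\eta)x/p_B).$$
Then $n/N\to x$ and $1/s-1/t\to(\gamma+O(\eta))xd/\tau<\psi(z)$. So $(s,t)$ is eventually a $(z,-\eta)$-cluster, and $\liminf\Lambda\ge\Phi(-z)-\eta$. Let $\eta\downarrow0$ and then $x\uparrow x^*$. ∎

### 7.2 Auxiliary Results for Several Alternatives

For a set $S$ of alternatives and $\mu\in\mathbb R^S$, define
$$T_{ij}=\int\phi(y-\mu_i)\phi(y-\mu_j)\prod_{l\in S\setminus\{i,j\}}\Phi(y-\mu_l)\,dy,\qquad \rho_i=\sum_{j\in S\setminus\{i\}}T_{ij}.$$
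Let $Z$ and $Z_i$ be independent standard normal variables. Let $W_i(\mu)$ be the probability that $i$ maximizes $\mu_i+Z_i$ over $S$. Adding a constant to all coordinates of $\mu$ changes none of these quantities. For a positive vector, $|\cdot|$ denotes the sum of its coordinates.

**Lemma 3.** *Let $n\to\infty$. Suppose that $\liminf\lambda_i/n>0$ and $(\lambda_i-n)/\sqrt n\to\mu_i\in[-\infty,\infty)$ for all $i$, and that $S=\{i:\mu_i>-\infty\}$ is nonempty. For $i\in S$, $\sqrt nR_i\to\rho_i(\mu)$ and the winning probability of $i$ tends to $W_i(\mu)$. For $i\notin S$, both limits are zero.*

*Proof.* Add an independent uniform variable on $(0,1)$ to each vote total, and call the result $Y_i$. Choosing the largest $Y_i$ implements uniform tie-breaking. With $M_i=\max_{j\ne i}Y_j$, we have $R_i=\mathbb P(M_i-1<Y_i\le M_i)$.

For fixed $y$, $\mathbb P(y-1<Y_i\le y)$ is a convex combination of two adjacent Poisson probabilities. The local limit theorem holds uniformly in the argument, so
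$$\sqrt{\lambda_i}\,R_i=\mathbb E\,\phi\bigl((M_i-\lambda_i)/\sqrt{\lambda_i}\bigr)+o(1).$$
The independent variables $(Y_j-n)/\sqrt n$ converge in law to $\mu_j+Z_j$ for $j\in S$, and to $-\infty$ otherwise. This gives the winning probabilities.

For $i\in S$, the argument of $\phi$ converges in law to $\max_{j\in S\setminus\{i\}}(\mu_j+Z_j)-\mu_i$, where an empty maximum is $-\infty$. The expectation therefore tends to $\rho_i$. For $i\notin S$, the argument tends to $+\infty$ in probability. ∎

Now let $\nu=\#S\ge3$, and put
$$V=\Bigl\{\mu\in\mathbb R^S:\sum_i\mu_i=0\Bigr\},\qquad \Delta=\Bigl\{\theta\in(0,\tfrac12)^S:\sum_i\theta_i=1\Bigr\},\qquad \Theta(\mu)=\frac{\rho(\mu)}{|\rho(\mu)|}.$$

**Lemma 4.**

1. *$\Theta$ maps $V$ into $\Delta$. Both $\rho_i-\rho_j$ and $W_i-W_j$ have the sign of $\mu_i-\mu_j$.*
2. *As $\|\mu\|\to\infty$ in $V$, $\min_i\rho_i\to0$ and $\Theta(\mu)$ leaves every compact subset of $\Delta$.*
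3. *If $\mu_i$ is a largest coordinate, then $1-W_i(\mu)\le C_\nu|\rho(\mu)|$, where $C_\nu$ depends only on $\nu$.*
4. *For each compact $\Gamma\subset\Delta$, there is an open ball $\Omega\subset V$ containing $\Theta^{-1}(\Gamma)$ such that the Brouwer degree $\deg(\Theta-\theta,\Omega,0)$ is one for all $\theta\in\Gamma$.*
5. *If $\nu=3$, then $\Theta$ is injective on $V$.*

*Proof.* (1) We have $|\rho|-2\rho_i=2\sum_{\{j,l\}\not\ni i}T_{jl}>0$. Next, $\rho_i-\rho_j=\sum_{l\ne i,j}(T_{il}-T_{jl})$. The integrands of $T_{il}$ and $T_{jl}$ have ratio
$$\frac{(\phi/\Phi)(y-\mu_i)}{(\phi/\Phi)(y-\mu_j)}.$$
So do those of $W_i=\int\phi(y-\mu_i)\prod_{l\ne i}\Phi(y-\mu_l)\,dy$ and $W_j$. The claim follows because $\phi/\Phi$ is strictly decreasing.

(2) Completing the square gives
$$T_{ij}=\frac{e^{-(\mu_i-\mu_j)^2/4}}{2\sqrt\pi}\ \mathbb E\prod_{l\ne i,j}\Phi\Bigl(\frac{\mu_i+\mu_j}2-\mu_l+\frac Z{\sqrt2}\Bigr).\tag{8}$$
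For this part and the next, relabel so that $\mu_1\ge\dots\ge\mu_\nu$, and put $d_j=\mu_1-\mu_j$. Restricting to $Z\ge0$ for the first bound, we obtain
$$T_{12}\ge\frac{2^{-\nu}}{\sqrt\pi}\,e^{-d_2^2/4},\qquad T_{1j}\le e^{-d_j^2/4}.$$
For $1<i<j$, keep only the factor $l=1$ in (8). Its expectation is $\Phi(-(d_i+d_j)/\sqrt6)\le e^{-(d_i+d_j)^2/12}$. Hence
$$T_{ij}\le e^{-(d_i^2-d_id_j+d_j^2)/3}\le\min\{e^{-d_j^2/4},\,e^{-d_2^2/3}\}.$$
If $\|\mu\|\to\infty$, then $d_\nu\to\infty$ and $\rho_\nu\le\nu e^{-d_\nu^2/4}\to0$. Along a subsequence on which $d_2$ is bounded, $\Theta_\nu\to0$. Along one on which $d_2\to\infty$,
$$1-2\Theta_1\le\sum_{1<i<j}T_{ij}/T_{12}\to0.$$

(3) We have $1-W_1\le\sum_{j>1}\Phi(-d_j/\sqrt2)\le\nu e^{-d_2^2/4}$. Now use the lower bound on $T_{12}$.

(4) Let $\bar\theta$ be the barycenter of $\Delta$. The convex hull of $\Gamma\cup\{\bar\theta\}$ is a compact subset of $\Delta$. By part 2, its preimage lies in an open ball $\Omega$ centered at zero. The degree is constant on this hull. For $\mu\ne0$, part 1 gives
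$$\langle\Theta(\mu)-\bar\theta,\mu\rangle=\frac1\nu\sum_{i<j}(\Theta_i-\Theta_j)(\mu_i-\mu_j)>0.$$
So the linear homotopy from $\Theta-\bar\theta$ to the identity has no zero on $\partial\Omega$, and the degree is one.

(5) For $\{i,j,l\}=S$, put $v_l=(\mu_i+\mu_j-2\mu_l)/\sqrt6=-\sqrt{3/2}\,\mu_l$. Then $(\mu_i-\mu_j)^2/2+v_l^2=\|\mu\|^2$. By (8), $T_{ij}$ equals $(\Phi/\phi)(v_l)$ times a positive factor common to the three pairs.

Since $T_{ij}=(\rho_i+\rho_j-\rho_l)/2$, the equality $\Theta(\mu)=\Theta(\mu')$ implies that the vectors $((\Phi/\phi)(v_l))_l$ and $((\Phi/\phi)(v_l'))_l$ are proportional. As $\Phi/\phi$ is strictly increasing, the three differences $v_l-v_l'$ have the same sign. They sum to zero, so $\mu=\mu'$. ∎

We also use the continuation theorem of Leray and Schauder (1934), in the following form (see Mawhin, 1999). Let $\Omega\subset V$ be bounded and open. Let $f:[w_0,w_1]\times\overline\Omega\to V$ be continuous, with no zero on $[w_0,w_1]\times\partial\Omega$ and with $\deg(f(w_0,\cdot),\Omega,0)\ne0$. Then some connected set of zeros of $f$ meets both $\{w_0\}\times\Omega$ and $\{w_1\}\times\Omega$.

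### 7.3 Proof of Theorem 4

Because the support of $\xi$ is an interval, $H$ has a continuous nondecreasing quantile function $Q:[p,1]\to[\ell,u]$, with $Q(p)=\ell$ and $Q(1)=u$. The relation $y\in H[r]$ means $r=Q(y)$ if $p<y<1$. It means $r\le\ell$ if $y=p$, and $r\ge u$ if $y=1$.

**Part 1.** Let $j_0=\min S$ and $k=\max S$. The given race satisfies $pp_{j_0}\le x\le p_k$. In fact $pp_{j_0}<p_k$. This follows from the generic assumption if $j_0=1$, and from $pp_{j_0}<pp_1<x$ otherwise.

*Step 1: a path of cutoffs.* For small $\varepsilon\in\mathbb R^S$, consider the solutions $(x,r)\in\mathbb R\times\mathbb R^S$ of
$$(x+\varepsilon_i)/p_i\in H[r_i]\qquad(i\in S).\tag{9}$$
They form a curve with three consecutive pieces:

- a ray on which $x=pp_{j_0}-\varepsilon_{j_0}$ and only $r_{j_0}\le\ell$ varies;
- an arc on which $x$ increases and $r_i=Q((x+\varepsilon_i)/p_i)$;
- a ray on which $x=p_k-\varepsilon_k$ and only $r_k\ge u$ varies.

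All coordinates are nondecreasing along this curve, and $w=x+\sum_ir_i$ increases strictly from $-\infty$ to $\infty$. So $(w,\varepsilon)$ determines a unique solution. It is continuous in $(w,\varepsilon)$, since it is locally bounded and has a closed graph.

Write $(x(w),r(w))$ for the solution at $\varepsilon=0$, and let $w_0$ correspond to the given race. Since $x/p_i$ increases in $i$, the cutoffs $r_i(w)$ are nondecreasing in $i$. They are strictly increasing if $\xi$ is atomless. Also, $r_i(w)\le u$ for $i\ne k$, while $r_k(w)\to\infty$. Hence there is a first $w^*>w_0$ at which $\theta(w)=r(w)/|r(w)|$ leaves $\Delta$.

*Step 2: the limiting cost.* For $w\in[w_0,w^*)$, put
$$\mathcal Z(w)=\Theta^{-1}(\theta(w)),\qquad \kappa(w,\mu)=\frac{|\rho(\mu)|}{\sqrt{x(w)}\,|r(w)|}.$$
By Lemma 4, $\mathcal Z(w)$ is nonempty and compact. Define
$$\tau_0=\min_{\mu\in\mathcal Z(w_0)}\kappa(w_0,\mu)>0.\tag{10}$$
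As $w\uparrow w^*$, the sets $\mathcal Z(w)$ leave every bounded set, because $\Theta$ maps compact sets to compact subsets of $\Delta$. On $\mathcal Z(w)$, we have $\kappa=\rho_i/(\sqrt{x(w)}\,r_i(w))$ for every $i$, and these denominators are bounded away from zero. By Lemma 4(2), the maximum of $\kappa(w,\cdot)$ on $\mathcal Z(w)$ tends to zero.

Given $\tau\in(0,\tau_0)$, choose $w_1\in(w_0,w^*)$ at which this maximum is below $\tau$. Take the ball $\Omega$ of Lemma 4(4) for $\Gamma=\theta([w_0,w_1])$.

*Step 3: finite populations.* For $(w,\mu)\in[w_0,w_1]\times\overline\Omega$ and large $N$, let $(x^N,r^N)$ solve (9) with parameter $w$ and $\varepsilon=\mu\sqrt{x(w)/N}$. Set
$$\lambda_i=N(x^N+\varepsilon_i)\quad(i\in S),\qquad \lambda_j=Npp_j\quad(j\notin S).$$
Then $(x^N,r^N)\to(x(w),r(w))$ uniformly. Moreover, $x(w)\ge x(w_0)>pp_j$ for $j\notin S$. Lemma 3, with $n=Nx^N$, applies along every convergent sequence of parameters $(w,\mu)$. By compactness, the convergences
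$$\sqrt NR_i\to\rho_i(\mu)/\sqrt{x(w)}\quad(i\in S),\qquad \sqrt NR_j\to0\quad(j\notin S)$$
are uniform. With $R_S=(R_i)_{i\in S}$, define
$$f_N(w,\mu)=\frac{R_S}{|R_S|}-\frac{r^N}{|r^N|}\in V,\qquad \hat c_N(w,\mu)=\frac{|R_S|}{|r^N|}.$$
These functions are continuous. Uniformly, $f_N\to\Theta(\mu)-\theta(w)$ and $\sqrt N\hat c_N\to\kappa$.

For large $N$, $f_N$ therefore has no zero with $\mu\in\partial\Omega$, and its degree is one. The continuation theorem gives a connected set of zeros joining $w_0$ to $w_1$. As $N\to\infty$, zeros at these two ends accumulate only in $\mathcal Z(w_0)$ and $\mathcal Z(w_1)$, respectively. So, for large $N$, we have $\hat c_N>c_N$ at the first end and $\hat c_N<c_N$ at the second.

By connectedness, some zero has $\hat c_N=c_N$. There $R_i=c_Nr_i^N$ for $i\in S$, so (9) gives (4). For $j\notin S$, we have $R_j<\ell c_N$, so (4) holds as well. This is the required equilibrium.

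*Step 4: winning probabilities.* Every limit point $(w,\mu)$ of the chosen zeros has $\mu\in\mathcal Z(w)$ and $\kappa(w,\mu)=\tau$. By Lemma 3, the limiting winning probabilities are $W_i(\mu)$ on $S$ and zero elsewhere. By Lemma 4(1), both they and the $\mu_i$ are ordered like the $r_i(w)$. In particular, $W_1\le\frac13$ and $\mu_k$ is a largest coordinate.

The polygon inequality gives $|r(w)|\le2\sum_{i\ne k}r_i(w)\le2mu$. Since $x(w)\le1$, it follows that $|\rho(\mu)|\le2mu\tau$. Lemma 4(3) now gives $W_k\ge1-C\tau$, with $C$ depending only on $m$ and $u$.

**Part 2.** Suppose that alternative 1 loses with probability bounded away from zero along a sequence of equilibria. Put $n=\max_i\lambda_i$. After passing to a subsequence,
$$n/N\to x\ge pp_1,\qquad \sqrt Nc_N\to\tau\in(0,\infty],\qquad (\lambda_i-n)/\sqrt n\to\mu_i\in[-\infty,0].$$
Let $S=\{i:\mu_i>-\infty\}$. By Lemma 3, $S$ contains some $j\ne1$. Since $\lambda_j/N\to x>pp_j$, some non-partisans vote for $j$. Thus $R_j\ge\ell c_N$ eventually, and $\rho_j/\sqrt x\ge\ell\tau$. It follows that $\tau<\infty$ and $\#S\ge2$.

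For $i\in S$, put $r_i=\rho_i/(\tau\sqrt x)>0$. Since $H$ is continuous, (4) gives $H(r_i)=x/p_i$. If $S=\{i,j\}$, then $\rho_i=\rho_j$, which would force $p_i=p_j$. So $\#S\ge3$, and Lemma 4(1) gives the polygon inequality.

Thus $(S,x,r)$ is a balanced race, unless $1\notin S$ and $x=pp_1$. In that case, the generic assumption gives $p<x/p_i<1$ for all $i\in S$. Raising $x$ slightly and setting $r_i=Q(x/p_i)$ then gives a balanced race. Either way, we have a contradiction.

**Part 3.** For $m=3$, every balanced race has $S=\{1,2,3\}$. By Lemma 4(5), the minimum in (10) is taken over a single point. Let $\tau^*$ be the supremum of (10) over all balanced races. It is finite, since $\kappa=\rho_3/(\sqrt x\,r_3)$ with $\rho_3\le\phi(0)$, $x\ge pp_1$ and $r_3\ge\ell$.

The constant $C$ does not depend on the race, so part 1 holds for every $\tau\in(0,\tau^*)$.

Conversely, suppose that $\liminf\sqrt Nc_N>\tau^*$ and that alternative 1 loses with probability bounded away from zero along a sequence of equilibria. The proof of part 2 gives a finite subsequential limit $\tau>\tau^*$ and a balanced race with $r=\rho(\mu)/(\tau\sqrt x)$. After translating $\mu$ into $V$, it is the single point in (10), so the value of (10) for this race is $\tau$. This contradicts the definition of $\tau^*$. ∎
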